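# A short proof of the efficiency comparison for self-adjusted mixture sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider estimating the free energies of several overlapping distributions by global-jump mixture sampling. Tan (2017) determined the asymptotic variances of an optimally adjusted online estimator and of two offline estimators computed from the chain run at the true free energies. He showed that the stratified offline estimator is at least as efficient as the online one. We give a shorter proof of this theorem, including the exact variance formulas. We assume geometric ergodicity, uniform over bounded parameter sets, and bounded online iterates; both follow from the original assumptions. A shift of the parameter linearizes the stratified estimator, and regrouping one alternating sum gives the required covariances. The comparison is then the Pythagorean identity. The same shift yields the optimal gain without inverting a matrix.

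## 1 Introduction

Let $P_1,\ldots,P_m$, with $m\ge2$, be distributions on a space $\mathcal X$ given by
$$
\mathrm dP_j=\frac{q_j(x)}{Z_j}\,\mathrm d\mu,\qquad j=1,\ldots,m,
$$
where the functions $q_j$ are known, $\sum_jq_j>0$ on $\mathcal X$, and the constants $Z_j$ are unknown. The quantities to be estimated are the free energies $\zeta_j^*=\log(Z_j/Z_1)$.

Two kinds of estimators are in use. Online estimators are updated during sampling by stochastic approximation (SA). Tan (2017) found the optimal gain matrix for this problem, and Predescu et al. (2021) built a related algorithm on it. Offline estimators solve an estimating equation after sampling. The standard one is the stratified estimator, also called reverse logistic regression (Geyer 1994) or the multistate Bennett acceptance ratio (Shirts & Chodera 2008). See Micaletto (2026) for recent finite-sample theory.

Our main subject is Theorem 5 of Tan (2017), which compares the two kinds. (Theorem numbers refer to the July 2014 manuscript.) Its proof takes the limit theory of SA and of M-estimation from the literature, and then has four steps:

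- expand the stratified equation in the observed weights;
- simplify the resulting blocks of an overlap matrix;
- solve a Poisson equation jointly for labels and states;
- reduce a difference of matrix quadratic forms in that solution.

We replace the first two steps by a change of parameter and the last two by one conditional expectation. Tan's Theorems 1–4 follow along the way. The general limit theorem for SA, which Tan quotes from Song et al. (2014), is not assumed here: the Supplementary Material proves the case needed by standard methods.

Several ingredients have precedents. Absorbing mixture weights into the free energies is the parametrization of Geyer (1994). The conditional independence used below also underlies the lag-shift argument of Liu et al. (1994) and Tan's first proof of his Theorem 4. Splitting a sum into forward and backward martingales is familiar from Lyons & Zheng (1988). The closest results on control variates are those of Dellaportas & Kontoyiannis (2012) and Berg et al. (2019). Proposition 2 of the latter obtains a variance reduction of the same form as below, through Poisson equations, when both blocks are updated by Gibbs steps. Here the state update need not be a Gibbs step or even reversible.

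## 2 Labeled mixture sampling

Write $\theta=(\zeta_2,\ldots,\zeta_m)^{\mathrm T}$, with $\zeta_1=0$, and let $\theta^*$ be the true value. In matrix formulas, a probability vector $a=(a_1,\ldots,a_m)$ is identified with the column $(a_2,\ldots,a_m)^{\mathrm T}$, which determines $a_1$. A dot denotes a Jacobian matrix.

Fix a positive probability vector $\pi$. The labeled mixture $f_\theta$ is the law of $Y=(L,X)$ with density proportional to $\pi_j\mathrm e^{-\zeta_j}q_j(x)$. The marginal and conditional laws of the label are the probability vectors $p(\theta)$ and $w(x;\theta)$, where
$$
p_j(\theta)\propto\pi_j\mathrm e^{\zeta_j^*-\zeta_j},\qquad w_j(x;\theta)\propto\pi_j\mathrm e^{-\zeta_j}q_j(x). \tag{1}
$$
Let $\Psi_j$ be any Markov kernel preserving $P_j$. The global-jump kernel $K_\theta$ draws
$$
L_t\sim w(X_{t-1};\theta),\qquad\text{and then}\qquad X_t\sim\Psi_{L_t}(X_{t-1},\cdot).
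$$
It preserves $f_\theta$ and does not use $L_{t-1}$.

Let $\delta(l)$ be the probability vector with unit mass at $l$. With $(L,X)\sim f_{\theta^*}$, define
$$
C=-\dot p(\theta^*),\qquad D=-E\{\dot w(X;\theta^*)\}.
$$
Each vector $a(\theta)$ in (1) satisfies $-\dot a=\operatorname{diag}(a)-aa^{\mathrm T}$, which is the variance of $\delta(L)$ when $L\sim a$. Hence, by the law of total variance,
$$
C=\operatorname{var}\{\delta(L)\},\qquad D=E[\operatorname{var}\{\delta(L)\mid X\}],\qquad C-D=\operatorname{var}\{w(X;\theta^*)\}. \tag{2}
$$

## 3 Self-adjusted mixture sampling

Suppose that $a(Y;\theta)$ is a probability vector with mean $p(\theta)$ under $f_\theta$. Put $H(Y;\theta)=a(Y;\theta)-\pi$ and $h(\theta)=p(\theta)-\pi$. The recursion for solving $h(\theta)=0$ with the classical optimal gain is
$$
Y_t\sim K_{\theta_{t-1}}(Y_{t-1},\cdot),\qquad \theta_t=\theta_{t-1}+t^{-1}C^{-1}H(Y_t;\theta_{t-1}). \tag{3}
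$$
Initial values are fixed throughout; random ones are handled by conditioning.

The binary scheme takes $a=\delta(L)$, and the global scheme takes $a=w(X;\theta)$. The local scheme takes $a$ to be the law of the label after one Metropolis–Hastings jump from $L$ with target $w(X;\theta)$. All three have mean $p(\theta)$, because a global or local jump preserves $f_\theta$.

For a positive probability vector $a$, define $\ell(a)\in\mathbb R^{m-1}$ by
$$
\ell_j(a)=\log(a_j/\pi_j)-\log(a_1/\pi_1),\qquad j=2,\ldots,m.
$$
The following result gives the update formulas in Tan's Theorems 1–3, whichever sampling kernel is used. Proofs are in the Appendix, except for that of Lemma 1.

**Theorem 1.** We have $C^{-1}=\dot\ell(\pi)$. For every probability vector $a$, the component of $C^{-1}(a-\pi)$ with index $j$ is $a_j/\pi_j-a_1/\pi_1$.

The asymptotic results use the following assumptions, where $f_\theta g=\int g\,\mathrm df_\theta$.

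**(A1)** The graph joining $j$ and $k$ whenever $\mu(q_jq_k>0)>0$ is connected.

**(A2)** There are a set $\Theta$, containing $\theta^*$ and all the iterates, and a finite function $W\ge1$ with the following property. For every bounded $\Theta_0\subset\Theta$, there are $c<\infty$ and $0<\rho<1$ such that
$$
|K_\theta^kg-f_\theta g|\le c\rho^kW\qquad\text{for all }\theta\in\Theta_0,\ k\ge0,\ |g|\le W.
$$

**(A3)** Almost surely, $\sup_t|\theta_t|<\infty$.

These conditions are no stronger than Tan's. Assumption (A1) is his overlap condition. His Theorem S1 assumes a compact parameter set, which gives (A3). It also assumes a drift and minorization condition, which gives (A2); see Andrieu et al. (2005) and Liang (2010, Section 2.2).

Let $Y_i^*=(L_i^*,X_i^*)$ denote a Markov chain with the fixed kernel $K_{\theta^*}$. The next lemma is the usual SA limit theorem, specialized to (3). It is proved in the Supplementary Material.

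**Lemma 1.** For the binary or global scheme, under (A2)–(A3), $n^{1/2}(\theta_n-\theta^*)$ has the same normal limit as $C^{-1}n^{-1/2}\sum_{i=1}^nH(Y_i^*;\theta^*)$.

## 4 Offline estimation

Write $\delta_i=\delta(L_i^*)$ and $w_i=w(X_i^*;\theta^*)$. Let $\hat\pi$ and $\bar w$ be their respective averages over $i=1,\ldots,n$. The unstratified estimator $\tilde\theta_n$ solves
$$
\frac1n\sum_{i=1}^n\frac{\mathrm e^{-\zeta_j}q_j(X_i^*)}{\sum_{l=1}^m\pi_l\mathrm e^{-\zeta_l}q_l(X_i^*)}=1,\qquad j=1,\ldots,m. \tag{4}
$$
The stratified estimator $\hat\theta_n$ solves (4) with $\hat\pi$ in place of $\pi$.

We use the standard limit theorem for a chain satisfying the bound in (A2) (Meyn & Tweedie 1993, Theorem 17.0.1). From any starting point, averages of a bounded function $g$ obey the strong law and the central limit theorem. The limiting variance is $\lim n^{-1}\operatorname{var}\{\sum_{i=1}^ng(Y_i^*)\}$, computed for the stationary chain. In particular,
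$$
n^{1/2}(\bar w-\pi,\ \hat\pi-\bar w)\to(A,M) \tag{5}
$$
in distribution, where $(A,M)$ is normal with mean zero. Put $V=\operatorname{var}(A)$.

**Theorem 2** (Tan 2017, Theorem 5)**.** Let $\theta_n$ be generated by (3) with the global scheme, and let $\tilde\theta_n$ and $\hat\theta_n$ be computed from the chain with kernel $K_{\theta^*}$. Assume (A1)–(A3). Then $C$ and $D$ are symmetric and positive definite, and $C\ge D$. The offline estimators exist and are unique with probability tending to one. Moreover, $n^{1/2}(\theta_n-\theta^*)$, $n^{1/2}(\tilde\theta_n-\theta^*)$, and $n^{1/2}(\hat\theta_n-\theta^*)$ are asymptotically normal with mean zero and respective variances
$$
\Sigma_1=C^{-1}VC^{-1},\qquad \Sigma_2=D^{-1}VD^{-1},
$$
$$
\Sigma_3=\Sigma_1-(D^{-1}-C^{-1})D(D^{-1}-C^{-1})\le\Sigma_1.
$$

The proof rests on the following lemma. It says that $V$ is the only block of the variance of $(A,M)$ that depends on the kernels $\Psi_j$.

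**Lemma 2.** Under (A2), $\operatorname{var}(M)=D$ and $\operatorname{cov}(A,M)=C-D$.

The same lemma gives Tan's Theorem 4 on Rao–Blackwellization.

**Corollary 1.** If (A2)–(A3) hold for (3) with the binary scheme, then the asymptotic variance of that estimator is $\Sigma_1+C^{-1}(2C-D)C^{-1}\ge\Sigma_1$.

## 5 Conclusion

The proof below shows that the limiting error of the stratified estimator is the residual from regressing $C^{-1}A$ on $M$. Here $C^{-1}A$ has the law of the limiting online error. Up to sign, $M$ is the limit of the normalized score of the chain with respect to $\theta$. Theorem 2 is thus analogous to the variance reduction obtained by estimating a known sampler (Henmi et al. 2007).

As in the original theorem, the offline estimators use the chain run at $\theta^*$. We make no claim about offline estimators computed from the adaptive chain.

## 6 Appendix

**Proof of Theorem 1.** By (1), $\ell\{p(\theta)\}=\theta^*-\theta$. Differentiating at $\theta^*$ gives $\dot\ell(\pi)C=I$. The derivative of $\ell_j$ at $\pi$ in the direction $a-\pi$ is $a_j/\pi_j-a_1/\pi_1$. ∎

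**Proof of Lemma 2.** The limiting variance in (5) is that of the stationary chain, so take $Y_0^*\sim f_{\theta^*}$. Consider the alternating sum
$$
S_n=\delta_1-w_1+\delta_2-\cdots-w_{n-1}+\delta_n.
$$
For any $0\le k\le n$, it can be regrouped as
$$
S_n=\sum_{i=1}^k(\delta_i-w_i)+w_k+\sum_{i=k+1}^n(\delta_i-w_{i-1}). \tag{6}
$$
Every term in parentheses has conditional mean zero given $X_k^*$. For $i>k$, this holds because $\delta_i$ has mean $w_{i-1}$ given $Y_0^*,\ldots,Y_{i-1}^*$. For $i\le k$, the transitions after time $i$ do not use $L_i^*$, so stationarity gives
$$
E(\delta_i\mid X_i^*,X_k^*)=E(\delta_i\mid X_i^*)=w_i.
$$
Therefore $E(S_n\mid X_k^*)=w_k$, and by (2),
$$
\operatorname{cov}\Big(\sum_{k=1}^nw_k,\ S_n\Big)=n(C-D).
$$
For $k=0$, (6) writes $S_n$ as $w_0$ plus $n$ martingale differences, each of variance $D$. Hence
$$
\operatorname{var}(S_n)=(C-D)+nD.
$$
Divide the last two displays by $n$ and let $n\to\infty$. Since $n(\hat\pi-\bar w)=S_n-w_n$, and the bounded term $w_n$ is negligible by the Cauchy–Schwarz inequality, the lemma follows. ∎

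**Proof of Theorem 2.** By (2), $C$ and $D$ are symmetric and $C\ge D$. For $z=(z_2,\ldots,z_m)^{\mathrm T}$ and $z_1=0$,
$$
z^{\mathrm T}Dz=E\{\operatorname{var}(z_L\mid X)\}=\sum_{j<k}(z_j-z_k)^2E\{w_j(X;\theta^*)w_k(X;\theta^*)\}.
$$
By (A1), this vanishes only when $z=0$. So $D$ and $C$ are positive definite.

First, we write both offline equations in terms of $F_n(\theta)=n^{-1}\sum_{i=1}^nw(X_i^*;\theta)$. With probability tending to one, $\hat\pi$ is positive. Replacing $\pi$ by $\hat\pi$ in $w(x;\theta)$ then has the same effect as replacing $\theta$ by $\theta-\ell(\hat\pi)$. After multiplication by $\pi_j$ or $\hat\pi_j$, the estimating equations become
$$
F_n(\tilde\theta_n)=\pi,\qquad F_n\{\hat\theta_n-\ell(\hat\pi)\}=\hat\pi. \tag{7}
$$

Second, we invert $F_n$. Let $a_n$ be $\pi$ or $\hat\pi$, and define
$$
T(u)=u+D^{-1}\{F_n(\theta^*+u)-a_n\}.
$$
The strong law gives $\dot F_n(\theta^*)\to-D$, and the second derivatives of $w(x;\theta)$ in $\theta$ are uniformly bounded. Thus $T$ has Lipschitz constant $o_p(1)$ on the ball $|u|\le n^{-1/3}$. Also $T(0)=D^{-1}(\bar w-a_n)=O_p(n^{-1/2})$ by (5). With probability tending to one, $T$ is therefore a contraction of the ball into its interior. Its fixed point $u_n$ satisfies $|u_n-T(0)|\le o_p(1)|u_n|$, so
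$$
u_n=D^{-1}(\bar w-a_n)+o_p(n^{-1/2}). \tag{8}
$$
The solutions of $F_n(\theta)=a_n$ form a convex set, since $-F_n$ is the gradient of the convex function $n^{-1}\sum_i\log\sum_l\pi_l\mathrm e^{-\zeta_l}q_l(X_i^*)$. The isolated solution $\theta^*+u_n$ is thus the only one.

Finally, Theorem 1 gives $\ell(\hat\pi)=C^{-1}(\hat\pi-\pi)+o_p(n^{-1/2})$. Put $G=D^{-1}-C^{-1}$. By Lemma 1, (5), (7), and (8), the three normalized errors converge in distribution to, respectively,
$$
C^{-1}A,\qquad D^{-1}A,\qquad C^{-1}(A+M)-D^{-1}M=C^{-1}A-GM.
$$
This gives $\Sigma_1$ and $\Sigma_2$. By Lemma 2,
$$
\operatorname{cov}(C^{-1}A-GM,\ M)=C^{-1}(C-D)-GD=0.
$$
The two terms in $C^{-1}A=(C^{-1}A-GM)+GM$ are therefore uncorrelated, and $\Sigma_1=\Sigma_3+GDG$. Since $G$ is symmetric, $GDG\ge0$. ∎

**Proof of Corollary 1.** By Lemma 1 and (5), the limit is $C^{-1}(A+M)$. By Lemma 2, $\operatorname{var}(A+M)=V+2(C-D)+D$. Both $C-D$ and $D$ are nonnegative definite by (2). ∎

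## Supplementary Material: Asymptotic theory of SA

This supplement stands in for the general theorem that the original proof quotes. The method is the standard martingale approximation (Benveniste et al. 1990; Fort 2015). It is short here because the gain $t^{-1}C^{-1}$ makes the recursion telescope.

We use two facts about square-integrable martingale differences $e_t$ (Hall & Heyde 1980, Theorem 2.18 and Corollary 3.1). Write $E_t$ for conditional expectation given the history up to time $t$.

(i) If $\sum_tt^{-4/3}E_{t-1}|e_t|^2<\infty$ almost surely, then $\sum_{t\le n}e_t=o(n^{2/3})$ almost surely.

(ii) If $n^{-1}\sum_{t\le n}E_{t-1}(e_te_t^{\mathrm T})\to\Gamma$, a constant matrix, and $n^{-2}\sum_{t\le n}E_{t-1}|e_t|^4\to0$, both in probability, then $n^{-1/2}\sum_{t\le n}e_t\to\mathrm N(0,\Gamma)$ in distribution.

**Proof of Lemma 1.** Translate the parameter so that $\theta^*=0$. All $O(\cdot)$ bounds below hold almost surely, with constants that may depend on the path. Since $H$ is bounded, $|\theta_t-\theta_{t-1}|\le c_0/t$ for a fixed $c_0$. From the definitions, as measures,
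$$
K_{\theta'}\le\mathrm e^{2|\theta'-\theta|}K_\theta,\qquad f_{\theta'}\le\mathrm e^{2|\theta'-\theta|}f_\theta. \tag{9}
$$

*Growth of $W(Y_t)$.* Applying (9) to $k$ successive steps gives
$$
E_tW(Y_{t+k})\le\mathrm e^{2c_0k^2/(t+1)}K_{\theta_t}^kW(Y_t).
$$
The case $t=0$ shows that every $EW(Y_k)$ is finite. Fix $N$ and put $J_t=1\{\max_{s\le t}|\theta_s|\le N\}$. By (A2), there are $k\ge1$ and $b<\infty$ such that $K_\theta^kW\le W/4+b$ for all $\theta\in\Theta$ with $|\theta|\le N$. For large $t$, it follows that
$$
E\{W(Y_{t+k})J_{t+k}\}\le\tfrac12E\{W(Y_t)J_t\}+2b.
$$
Thus $\sup_tE\{W(Y_t)J_t\}<\infty$ for every $N$. By (A3),
$$
\sum_{t\ge1}t^{-4/3}W(Y_t)<\infty\quad\text{almost surely}. \tag{10}
$$
In particular, $W(Y_t)=O(t^{4/3})$.

*Martingale approximation.* For $\alpha\in\{1/4,1/2\}$, let $B_\alpha$ be the space of functions with finite norm $\sup|g|/W^\alpha$. By Hölder's inequality, (A2) also holds with $W^\alpha$ in place of $W$. Call a family of functions or operators *regular* if it is bounded and Lipschitz in $\theta$ on bounded subsets of $\Theta$.

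The operators $K_\theta$ and $f_\theta$ on $B_\alpha$ are regular by (A2) and (9). The inverse
$$
R_\theta=(I-K_\theta+f_\theta)^{-1}=I+\sum_{k\ge1}(K_\theta^k-f_\theta)
$$
is bounded on bounded subsets of $\Theta$ by (A2). It is then regular, because $R_\theta-R_{\theta'}=R_\theta(R_{\theta'}^{-1}-R_\theta^{-1})R_{\theta'}$.

For a regular family $\phi_\theta$ in $B_\alpha$, the family $g_\theta=R_\theta\phi_\theta$ is regular and satisfies $g_\theta-K_\theta g_\theta=\phi_\theta-f_\theta\phi_\theta$. Put $\psi_\theta=K_\theta g_\theta$ and
$$
e_t=g_{\theta_{t-1}}(Y_t)-\psi_{\theta_{t-1}}(Y_{t-1}).
$$
These are martingale differences. They are square integrable because each $\theta_t$ has a deterministic bound and each $EW(Y_t)$ is finite. We have
$$
\sum_{t=1}^n\{\phi_{\theta_{t-1}}(Y_t)-f_{\theta_{t-1}}\phi_{\theta_{t-1}}\}=\sum_{t=1}^ne_t+O(n^{4\alpha/3})=O(n^{2/3}). \tag{11}
$$
Indeed, the first remainder equals
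$$
\psi_{\theta_0}(Y_0)-\psi_{\theta_n}(Y_n)+\sum_{t=1}^n(\psi_{\theta_t}-\psi_{\theta_{t-1}})(Y_t),
$$
where $\psi_{\theta_n}(Y_n)=O(n^{4\alpha/3})$ and the $t$th summand is $O(t^{4\alpha/3-1})$. The last equality in (11) follows from (i) and (10), since $E_{t-1}|e_t|^2=O\{W(Y_{t-1})\}$.

From now on, $g_\theta$ and $e_t$ refer to $\phi_\theta=H(\cdot;\theta)$, which is regular in $B_{1/4}$. Put $\xi_t=H(Y_t;\theta_{t-1})-h(\theta_{t-1})$.

*Rate of convergence.* By (11) and summation by parts, $r_t=C^{-1}\sum_{s>t}\xi_s/s$ exists and is $O(t^{-1/3})$. Since $h$ is Lipschitz, the bounded sequence $\eta_t=\theta_t+r_t$ satisfies
$$
\eta_t=\eta_{t-1}+t^{-1}C^{-1}h(\eta_{t-1})+O(t^{-4/3}).
$$
Let $\|\eta\|^2=\eta^{\mathrm T}C\eta$. The matrix $-\dot h$ is continuous, positive definite everywhere, and equal to $C$ at zero. Hence on each ball about zero, $\eta^{\mathrm T}h(\eta)\le-\lambda\|\eta\|^2$ for some $\lambda\in(0,1)$. On a small enough ball we may take $\lambda=1/2$. Expanding $\|\eta+t^{-1}C^{-1}h(\eta)\|^2$ gives
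$$
\|\eta_t\|\le(1-\lambda/t)\|\eta_{t-1}\|+O(t^{-4/3}),
$$
and therefore
$$
(t+1)^\lambda\|\eta_t\|\le t^\lambda\|\eta_{t-1}\|+O(t^{\lambda-4/3}).
$$
Summing shows that $\eta_t\to0$. We may then take $\lambda=1/2$ for large $t$, and summing again gives $\eta_t=O(t^{-1/3})$. Thus $\theta_t=O(t^{-1/3})$.

*Normal limit.* Since $\theta+C^{-1}h(\theta)=O(|\theta|^2)$, recursion (3) gives
$$
t\theta_t-(t-1)\theta_{t-1}=C^{-1}\xi_t+O(t^{-2/3}).
$$
Summing and using (11) with $\alpha=1/4$, we obtain
$$
n\theta_n=C^{-1}\sum_{t=1}^ne_t+O(n^{1/3}).
$$
Now $E_t(e_{t+1}e_{t+1}^{\mathrm T})=v_{\theta_t}(Y_t)$, where
$$
v_\theta=K_\theta(g_\theta g_\theta^{\mathrm T})-(K_\theta g_\theta)(K_\theta g_\theta)^{\mathrm T}
$$
is regular in $B_{1/2}$. We have $(v_{\theta_t}-v_{\theta_{t-1}})(Y_t)=O(t^{-1/3})$ and $f_{\theta_t}v_{\theta_t}\to f_0v_0$. So (11), applied to $v_\theta$, verifies the first condition of (ii) with $\Gamma=f_0v_0$. The second condition follows from (10), because $E_{t-1}|e_t|^4=O\{W(Y_{t-1})\}$. Hence $n^{1/2}\theta_n\to\mathrm N(0,C^{-1}\Gamma C^{-1})$.

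The proofs of (10) and (11) and the verification of (ii) apply equally with $\theta_t$ held at zero. They give $n^{-1/2}\sum_{i=1}^nH(Y_i^*;0)\to\mathrm N(0,\Gamma)$ with the same $\Gamma$, as required. ∎
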